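# A Short Proof of the Low Rank Approximation and Ritz Value Theorems for LSQR Applied to Linear Discrete Ill-Posed Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear discrete ill-posed problem $\min\|Ax-b\|$, Jia bounded the error of the rank $k$ approximation to $A$ generated by Lanczos bidiagonalization. He deduced that, if the singular values decay fast enough, this approximation is near best and the Ritz values approach the large singular values in natural order. We give a short, self-contained proof of these results. The Krylov subspace contains $k$ explicit vectors, each involving only one of the $k$ dominant right singular vectors. Taking inner products with them bounds the approximation error, and taking linear combinations bounds the Ritz values. The resulting estimates are sharper than the original ones. We also show that the LSQR iterate at the transition point is as accurate as the truncated SVD solution up to an explicit factor.

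## 1. Introduction and Preliminaries

We study the linear discrete ill-posed problem

$$\min_{x\in\mathbb R^n}\|Ax-b\|,\qquad A\in\mathbb R^{m\times n},\quad m\ge n,\quad b=\hat b+e, \tag{1.1}$$

in which $e$ is a white noise and the wanted solution is $x_{true}=A^\dagger\hat b$. Write the singular value decomposition (SVD) as $A=\sum_{i=1}^n\sigma_iu_iv_i^T$ with $\sigma_1>\cdots>\sigma_n>0$, and put $b_i=u_i^Tb$. The truncated SVD (TSVD) solutions are $x_k^{tsvd}=\sum_{i\le k}(b_i/\sigma_i)v_i$.

We work in the setting of Jia [8]. The problem is *severely* ill-posed if $\sigma_j=\mathcal O(\rho^{-j})$ with $\rho>1$, which is used there in the sense that $\sigma_{j+1}/\sigma_j=\mathcal O(\rho^{-1})$. It is *moderately* or *mildly* ill-posed if $\sigma_j=\zeta j^{-\alpha}$ with $\alpha>1$ or $\frac12<\alpha\le1$, respectively.

The discrete Picard condition and the noise are modeled in [8, Section 3] by a nonincreasing sequence $|b_j|$. It equals $\sigma_j^{1+\beta}$, $\beta>0$, up to a transition point $k_0<n$, and equals the noise level $\eta>0$ afterwards. We assume only two consequences of this model:

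$$|b_1|\ge|b_2|\ge\cdots\ge|b_n|>0, \tag{1.2}$$

$$|b_l|/|b_j|\le\sigma_l/\sigma_j\qquad\text{for } j\le l\le k_0. \tag{1.3}$$

Björck and Eldén [1] asked for which problems CGLS, or equivalently LSQR [12], works as a regularization method. Following Huang and Jia [6], Jia addressed this question through the accuracy of the rank $k$ approximation underlying LSQR. His main estimate is [8, Theorem 4.1]. Its consequences [8, Theorems 4.2 and 4.3] give the near best property and the natural order of the Ritz values.

The proof in [8], which is retained in the later paper [9], represents the Krylov subspace as the graph of a matrix $\Delta_k$ built from Vandermonde blocks. It orthonormalizes this basis with a matrix square root, expands the projector, applies two commutation identities, and distinguishes $\|\Delta_k\|<1$ from $\|\Delta_k\|\ge1$. A separate theorem estimates a weighted norm of $\Delta_k$ in four cases.

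We avoid these steps by working with vectors orthogonal to the Krylov subspace. Such a vector satisfies $k$ scalar equations, which express its leading coordinates through its trailing ones. The Cauchy–Schwarz inequality then gives the error bound.

Several ingredients are known. Lagrange interpolation at the dominant eigenvalues goes back at least to Saad [14]. It is used for LSQR in [5, Section 6.4] and [6, 8], and for single vector low rank approximation by Meyer, Musco and Musco [11]. The bound of the Lagrange polynomials by their values at zero, the integral comparisons in Section 4.1 and the use of Weyl's inequality are as in [8]. The two bounds of Theorem 3.2 are Krylov counterparts of the structural bounds of Boutsidis, Mahoney and Drineas [2] and Halko, Martinsson and Tropp [4, Theorem 9.1], and of the singular value bounds of Gu [3] and Saibaba [15]. We invoke none of these results. Our contribution is the direct argument and the sharper conclusions it gives.

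Section 2 recalls standard facts on LSQR, and Section 3 contains the basic argument. In Section 4 we prove Jia's three theorems under their original numbers. Section 5 compares LSQR with the TSVD method, and Section 6 concludes.

Throughout, $\|\cdot\|$ is the 2-norm, $1\le k\le n-1$ and $\lambda_i=\sigma_i^2$. For $x\in\mathbb R^n$ we write $x_i=v_i^Tx$.

## 2. The LSQR algorithm

Let
$$\mathcal K_k=\{p(A^TA)A^Tb:\ p\text{ a polynomial of degree}<k\}.$$
Since the $\lambda_i$ are distinct and all $b_i\ne0$, Lanczos bidiagonalization does not break down early. It produces $AQ_k=P_{k+1}B_k$, where $Q_k$ and $P_{k+1}$ have orthonormal columns, those of $Q_k$ span $\mathcal K_k$, and $B_k$ is $(k+1)\times k$ lower bidiagonal. The LSQR iterate $x^{(k)}$ minimizes $\|Ax-b\|$ over $\mathcal K_k$.

Because $P_{k+1}B_kQ_k^T=AQ_kQ_k^T$, the error of this rank $k$ approximation is

$$\gamma_k=\|A-P_{k+1}B_kQ_k^T\|=\max_{x\perp\mathcal K_k,\ \|x\|=1}\|Ax\|. \tag{2.1}$$

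The Ritz values $\theta_1>\cdots>\theta_k$ at step $k$ are the singular values of $B_k$, and hence of $AQ_k$. By the Courant–Fischer theorem,

$$\theta_i=\max_{\mathcal S\subseteq\mathcal K_k,\ \dim\mathcal S=i}\ \ \min_{0\ne z\in\mathcal S}\frac{\|Az\|}{\|z\|}. \tag{2.2}$$

We also have

$$\gamma_k\ge\sigma_{k+1},\qquad \theta_i<\sigma_i\quad(i\le k). \tag{2.3}$$

The first inequality holds for every rank $k$ approximation. The second is strict interlacing [13], since $B_k^TB_k$ is a proper leading block of the unreduced tridiagonal matrix $Q_n^TA^TAQ_n$.

## 3. An interpolation basis of $\mathcal K_k$ and the bounds it yields

Fix $k$. For $j\le k$ define

$$L_j(\lambda)=\prod_{l\le k,\ l\ne j}\frac{\lambda_l-\lambda}{\lambda_l-\lambda_j},\qquad \ell_j=|L_j(0)|,$$

where an empty product is one, and put

$$\tau_k^2=\sum_{i>k}\lambda_ib_i^2,\qquad \epsilon_k^2=\tau_k^2\sum_{j\le k}\frac{\ell_j^2}{b_j^2}. \tag{3.1}$$

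**Lemma 3.1.** *The space $\mathcal K_k$ contains vectors $z_j=\sigma_jv_j+t_j$, $j\le k$, with $t_j\in\operatorname{span}\{v_{k+1},\dots,v_n\}$ and $\sum_j\|t_j\|^2\le\epsilon_k^2$. Every $x\perp\mathcal K_k$ satisfies*

$$\sigma_j|x_j|\le\frac{\ell_j}{|b_j|}\sum_{i>k}\sigma_i|b_ix_i|\qquad(j\le k), \tag{3.2}$$

$$\sum_{j\le k}\lambda_jx_j^2\le\epsilon_k^2\sum_{i>k}x_i^2. \tag{3.3}$$

*Proof.* Since $L_j$ is one at $\lambda_j$ and zero at the other $k-1$ nodes,

$$z_j:=\frac1{b_j}L_j(A^TA)A^Tb=\sigma_jv_j+\frac1{b_j}\sum_{i>k}L_j(\lambda_i)\,\sigma_ib_i\,v_i .$$

For $l\le k<i$ we have $0<\lambda_l-\lambda_i<\lambda_l$, so $|L_j(\lambda_i)|\le\ell_j$. This gives $\|t_j\|\le\ell_j\tau_k/|b_j|$. If $x\perp\mathcal K_k$, then $z_j^Tx=0$, that is, $\sigma_jx_j=-t_j^Tx$. The triangle inequality now gives (3.2), and the Cauchy–Schwarz inequality gives (3.3). $\square$

**Theorem 3.2.** *We have*

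$$\gamma_k^2\le\sigma_{k+1}^2+\epsilon_k^2,\qquad \theta_i^2\ge\frac{\sigma_i^2}{1+\epsilon_k^2/\sigma_i^2}\quad(i\le k). \tag{3.4}$$

*Proof.* For a unit vector $x\perp\mathcal K_k$, (3.3) gives

$$\|Ax\|^2=\sum_{j\le k}\lambda_jx_j^2+\sum_{i>k}\lambda_ix_i^2\le\epsilon_k^2+\lambda_{k+1}.$$

By (2.1), this is the first bound.

For the second, let $z=\sum_{j\le i}a_jz_j$ with $\sum a_j^2=1$, and put $s=\sum\lambda_ja_j^2\ge\lambda_i$. Then

$$\|Az\|^2\ge\sum_{j\le i}\lambda_j^2a_j^2\ge\lambda_is,\qquad \|z\|^2=s+\Big\|\sum_{j\le i}a_jt_j\Big\|^2\le s\Big(1+\frac{\epsilon_k^2}{\lambda_i}\Big).$$

The $z_j$ are linearly independent, so we may take $\mathcal S=\operatorname{span}\{z_1,\dots,z_i\}$ in (2.2). $\square$

Only scalar estimates remain. For $0<q<1$ let $\phi(q)=\prod_{s\ge1}(1-q^s)>0$. The inequality $\prod(1-c_s)\ge1-\sum c_s$, valid for $c_s\in[0,1]$, gives

$$\phi(q)\ge(1-q)\Big(1-\sum_{s\ge2}q^s\Big)=1-q-q^2. \tag{3.5}$$

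**Lemma 3.3.** *Suppose that $\lambda_{j+1}\le q\lambda_j$ for all $j<k$, with $0<q<1$. Then for $0\le d<k$,*

$$\ell_{k-d}\le\frac1{\phi(q)}\prod_{s=1}^d\frac{q^s}{1-q^s}. \tag{3.6}$$

*In particular, $\ell_{k-d}\le q^d/\phi(q)^2$. If $q\le\frac14$, then also $\ell_{k-d}\le(4q/3)^d/\phi(q)$.*

*Proof.* In $\ell_j=\prod_{l\ne j}\lambda_l/|\lambda_l-\lambda_j|$, the factor with $l=j-s$ is at most $1/(1-q^s)$, and the factor with $l=j+s$ is at most $q^s/(1-q^s)$. Multiplying gives (3.6), from which the last two bounds are immediate. $\square$

## 4. The rank $k$ approximation and the Ritz values

### 4.1. The accuracy of the rank $k$ approximation

Put $r_k=|b_{k+1}|/|b_k|\le1$ and $\ell=\max_{j\le k}\ell_j$. The number $\ell$ is denoted by $|L_{k_1}^{(k)}(0)|$ in [8]. We can now prove the main theorem.

**Theorem 4.1.** *For $k=1,\dots,n-1$,*

$$\sigma_{k+1}\le\gamma_k\le\sqrt{1+\eta_k^2}\;\sigma_{k+1}, \tag{4.1}$$

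*where $\eta_k=\epsilon_k/\sigma_{k+1}$ obeys the following bounds. For a severely ill-posed problem, with $q=\max_j\lambda_{j+1}/\lambda_j=\mathcal O(\rho^{-2})$,*

$$\eta_k\le r_k\,\phi(q)^{-5/2}=r_k\big(1+\mathcal O(\rho^{-2})\big). \tag{4.2}$$

*For $\sigma_j=\zeta j^{-\alpha}$ with $\alpha>\frac12$,*

$$\eta_k\le\frac{\sigma_k}{\sigma_{k+1}}\,r_k\cdot
\begin{cases}
\sqrt{\dfrac1{2\alpha-1}}, & k=1,\\[3mm]
\ell\,\sqrt{\dfrac{k^2}{4\alpha^2-1}+\dfrac{k}{2\alpha-1}}, & 1<k\le k_0,\\[3mm]
\ell\,\sqrt{\dfrac{kk_0}{4\alpha^2-1}+\dfrac{k(k-k_0+1)}{2\alpha-1}}, & k>k_0.
\end{cases} \tag{4.3}$$

*Proof.* Inequality (4.1) follows from (2.3) and (3.4). By (3.1) and (1.2),

$$\epsilon_k^2\le r_k^2\Big(\sum_{i>k}\lambda_i\Big)\Big(\sum_{j\le k}\ell_j^2\frac{b_k^2}{b_j^2}\Big). \tag{4.4}$$

In the severely ill-posed case, the first sum is at most $\lambda_{k+1}/(1-q)$. By (1.2) and Lemma 3.3, the second is at most $\phi(q)^{-4}/(1-q^2)$. Since $(1-q)(1-q^2)\ge\phi(q)$, we obtain (4.2). The expansion of $\phi(q)^{-5/2}$ follows from (3.5).

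For $\sigma_j=\zeta j^{-\alpha}$,

$$\sum_{i>k}\lambda_i\le\zeta^2\int_k^\infty t^{-2\alpha}\,dt=\frac{k}{2\alpha-1}\,\lambda_k. \tag{4.5}$$

If $k=1$, the second sum in (4.4) equals one. Otherwise let $p=\min\{k,k_0\}$. By (1.2) and (1.3), that sum is at most

$$\ell^2\Big(\sum_{j<p}(j/p)^{2\alpha}+k-p+1\Big)\le\ell^2\Big(\frac p{2\alpha+1}+k-p+1\Big),$$

where we compared the sum with $p\int_0^1t^{2\alpha}dt$. Multiplying by (4.5) gives (4.3). $\square$

**Remark 4.1.** The bounds in [8, Theorem 4.1] are (4.2) and (4.3) multiplied by a factor $\xi_k\in[1,\sqrt5/2]$. For $k>k_0$ they have $r_k=1$, and the bound for severely ill-posed problems has the further factor $\sqrt{k-k_0+1}$. Theorem 4.1 therefore contains the original theorem and shows that both factors can be removed.

As in [8], call $P_{k+1}B_kQ_k^T$ a *near best* rank $k$ approximation if $\gamma_k<(\sigma_k+\sigma_{k+1})/2$. In the next two theorems, $\eta_k$ may be any number for which (4.1) holds, including the one defined in [8].

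**Theorem 4.2.** *Let $k\le k_0$. The approximation $P_{k+1}B_kQ_k^T$ is near best in each of the following cases:*

1. *$2\sqrt{1+\eta_k^2}-1<\sigma_k/\sigma_{k+1}$;*
2. *$\sigma_j=\zeta j^{-\alpha}$ and $2\sqrt{1+\eta_k^2}-1<\big(\frac{k_0+1}{k_0}\big)^\alpha$;*
3. *$\sigma_j=\zeta\rho^{-j}$ and $\rho>2$.*

*Proof.* Case 1 is immediate from (4.1). It includes case 2, because $(1+1/k)^\alpha$ decreases with $k$.

In case 3 it suffices to show that $\gamma_k^2\le\mu:=\frac94\lambda_{k+1}$. Put $q=\rho^{-2}<\frac14$, let $x\perp\mathcal K_k$, and set $S=\sum_{i>k}\sigma_i|x_i|$. By (3.2), (1.2), (1.3) and Lemma 3.3,

$$\lambda_{k-d}\,x_{k-d}^2\le q^d\ell_{k-d}^2S^2\le\Big(\frac{16q^3}9\Big)^d\frac{S^2}{\phi(q)^2}.$$

We use $\lambda_k-\mu=(1-\frac94q)\lambda_k$ for $d=0$, and $\sum_{d\ge1}(16q^3/9)^d\le2q^3$ for the other terms. This gives

$$\sum_{j\le k}(\lambda_j-\mu)x_j^2\le\frac{1-\frac94q+2q^3}{\phi(q)^2}\,S^2\le S^2,$$

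since $\phi(q)^2\ge1-2q-q^2+2q^3$ by (3.5), and $q^2\le q/4$. Next,

$$\sum_{i>k}\frac{\lambda_i}{\mu-\lambda_i}\le\frac45+\frac12\sum_{s\ge1}q^s\le\frac45+\frac16<1,$$

so the Cauchy–Schwarz inequality gives $S^2\le\sum_{i>k}(\mu-\lambda_i)x_i^2$. Together, the two bounds say that $\|Ax\|^2\le\mu\|x\|^2$. $\square$

**Remark 4.2.** The proof of case 3 in [8] discards an $\mathcal O(\rho^{-2})$ correction and takes $r_k=\rho^{-1-\beta}$ also at $k=k_0$. The proof above needs neither simplification.

### 4.2. The natural order of the Ritz values

Put $\kappa_k=\big(\sum_{i>k}\lambda_i/\lambda_k\big)^{1/2}$.

**Theorem 4.3.** *Let $\sigma_j=\zeta\rho^{-j}$ or $\sigma_j=\zeta j^{-\alpha}$. Then*

$$0<\sigma_i-\theta_i\le\sqrt{1+\eta_k^2}\;\sigma_{k+1}\qquad(i\le k). \tag{4.6}$$

*If $\sigma_k\ge2\sigma_{k+1}$, then $\kappa_k\le1$, $\epsilon_k^2<3\lambda_k$, and*

$$\sigma_{i+1}\le\tfrac12\sigma_i<\theta_i<\sigma_i\qquad(i\le k). \tag{4.7}$$

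*Proof.* The $\theta_i$ are the nonzero singular values of $P_{k+1}B_kQ_k^T$, so Weyl's inequality gives $\sigma_i-\theta_i\le\gamma_k$. With (2.3) and (4.1), this proves (4.6).

Now let $\sigma_k\ge2\sigma_{k+1}$. In the first model, $\kappa_k^2\le1/(\rho^2-1)<1$. In the second,
$$(1+1/k)^\alpha\ge2\ge(1+1/k)^{(k+1)/2},$$
so $2\alpha-1\ge k$, and $\kappa_k\le1$ by (4.5).

In both models $\sigma_j/\sigma_{j+1}$ is nonincreasing, so $\sigma_j\ge2\sigma_{j+1}$ for all $j\le k$. Hence Lemma 3.3 applies with $q=\frac14$, for which $\phi(q)\ge\frac{11}{16}$ by (3.5). From (4.4),

$$\epsilon_k^2\le\lambda_k\sum_{j\le k}\ell_j^2\le\lambda_k\Big(\frac{16}{11}\Big)^2\sum_{d\ge0}9^{-d}=\frac{288}{121}\lambda_k<3\lambda_k.$$

The second bound in (3.4) now gives $\theta_i>\sigma_i/2$. $\square$

**Remark 4.3.** In [8, Theorem 4.3], the natural order $\sigma_{i+1}<\theta_i<\sigma_i$ is obtained for $k\le k_0$ if

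$$\rho\ge1+\sqrt2\qquad\text{or}\qquad 1+\sqrt{1+\eta_k^2}<\Big(\frac{k_0+1}{k_0}\Big)^\alpha .$$

Each condition implies $\sigma_k\ge2\sigma_{k+1}$ for all $k\le k_0$, so that theorem follows. Our condition does not involve $\eta_k$. For $\rho\ge2$ it holds at every step, including those beyond $k_0$.

## 5. A comparison of LSQR with the TSVD method

In [8], the preceding theorems are taken to show that $x^{(k)}$ captures the $k$ dominant SVD components and that $x^{(k_0)}$ is a best possible regularized solution. Lemma 3.1 turns this inference into an inequality.

We use the standard filter formula [16]:

$$x^{(k)}=\sum_{i=1}^n\big(1-R(\lambda_i)\big)\frac{b_i}{\sigma_i}v_i,\qquad R(\lambda)=\prod_{j\le k}\Big(1-\frac\lambda{\theta_j^2}\Big). \tag{5.1}$$

Related estimates appear in [5, Section 6.4] and [8, Section 6]. For convergence rates of conjugate gradients under white noise, see Hucker and Reiß [7].

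**Theorem 5.1.** *Let $\sigma_j=\zeta\rho^{-j}$ or $\sigma_j=\zeta j^{-\alpha}$, and suppose that $\sigma_k\ge2\sigma_{k+1}$. Then*

$$\|x^{(k)}-x_k^{tsvd}\|\le6\kappa_k\frac{|b_{k+1}|}{\sigma_k}. \tag{5.2}$$

*If also $u_k^Te\ne0$, then*

$$\|x^{(k)}-x_{true}\|\le\Big(1+6\kappa_k\frac{|b_{k+1}|}{|u_k^Te|}\Big)\|x_k^{tsvd}-x_{true}\|. \tag{5.3}$$

*Proof.* Let $y=x^{(k)}-x_k^{tsvd}$. For $i>k$, (4.7) gives $0<R(\lambda_i)<1$ and

$$1-R(\lambda_i)\le\lambda_i\sum_{j\le k}\theta_j^{-2}\le4\lambda_i\sum_{j\le k}\lambda_j^{-1}\le\frac{16}3\,\frac{\lambda_i}{\lambda_k}.$$

Hence $\sum_{i>k}y_i^2\le(16/3)^2\tau_k^2/\lambda_k^2$.

By the minimizing property of $x^{(k)}$, the vector $w=A^T(b-Ax^{(k)})$ is orthogonal to $\mathcal K_k$. Its coordinates are $w_i=R(\lambda_i)\sigma_ib_i$. Thus $\sum_{i>k}w_i^2\le\tau_k^2$, and $y_j=-w_j/\lambda_j$ for $j\le k$. Applying (3.3) to $w$ and using $\epsilon_k^2<3\lambda_k$, we get

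$$\sum_{j\le k}y_j^2\le\lambda_k^{-3}\sum_{j\le k}\lambda_jw_j^2\le\frac{3\tau_k^2}{\lambda_k^2}.$$

Since $3+(16/3)^2<36$ and $\tau_k\le\kappa_k\sigma_k|b_{k+1}|$, this proves (5.2). Finally, the $k$-th coordinate of $x_k^{tsvd}-x_{true}$ is $u_k^Te/\sigma_k$, so (5.3) follows from the triangle inequality. $\square$

**Remark 5.1.** At the transition point $k=k_0$, the white noise model of [8] takes both $|b_{k_0+1}|$ and $|u_{k_0}^Te|$ to be of size $\eta$. When their ratio is one, the factor in (5.3) is at most $7$. For $\sigma_j=\zeta\rho^{-j}$ it is then at most $1+6/\sqrt{\rho^2-1}$.

**Remark 5.2.** The factor cannot be replaced by one. Take $A=\operatorname{diag}(\sigma_1,\sigma_2)$, $x_{true}=(\sigma_1,\sigma_2)^T$ and $e=(\eta,-\eta)^T$, with $\sigma_2^2<\eta<\sigma_1^2/2$. The error of $x_1^{tsvd}$ is $(\eta/\sigma_1,-\sigma_2)^T$. Since $\theta_1<\sigma_1$ and $b_2<0$, both coordinates of the error of $x^{(1)}=A^Tb/\theta_1^2$ are larger in modulus. The error $(\eta/\sigma_1,-\eta/\sigma_2)^T$ of the final iterate $A^{-1}b$ also has larger norm. The phrase "best possible" must therefore be read up to a constant.

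## 6. Conclusions

We have derived Theorems 4.1–4.3 of [8] from the $k$ vectors $L_j(A^TA)A^Tb$, with smaller error bounds and a weaker condition for the natural order of the Ritz values. The same vectors bound the distance between the LSQR and TSVD solutions.

Multiple singular values are handled by the reduction in [8, Section 7] and [10]. For each distinct $\sigma_i$, one takes $u_i$ along the projection of $b$ onto its left singular subspace and sets $v_i=A^Tu_i/\sigma_i$. The proofs then apply to the restriction of $A$ to the span of these $v_i$.

The error bound of Theorem 4.1 covers mildly ill-posed problems. We make no claim about the informal assertions in [8] that LSQR generally has only partial regularization for such problems, or about the exact iteration at which semi-convergence occurs.

## References

[1] Å. Björck and L. Eldén, *Methods in numerical algebra for ill-posed problems*, Report LiTH-R-33-1979, Linköping University, 1979.

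[2] C. Boutsidis, M. W. Mahoney and P. Drineas, *An improved approximation algorithm for the column subset selection problem*, Proc. SODA, 2009, pp. 968–977.

[3] M. Gu, *Subspace iteration randomization and singular value problems*, SIAM J. Sci. Comput., 37 (2015), pp. A1139–A1173.

[4] N. Halko, P. G. Martinsson and J. A. Tropp, *Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions*, SIAM Rev., 53 (2011), pp. 217–288.

[5] P. C. Hansen, *Rank-Deficient and Discrete Ill-Posed Problems*, SIAM, Philadelphia, 1998.

[6] Y. Huang and Z. Jia, *Some results on the regularization of LSQR for large-scale discrete ill-posed problems*, Sci. China Math., 60 (2017), pp. 701–718.

[7] L. Hucker and M. Reiß, *Early stopping for conjugate gradients in statistical inverse problems*, arXiv:2406.15001, 2024.

[8] Z. Jia, *The regularization theory of the Krylov iterative solvers LSQR, CGLS, LSMR and CGME for linear discrete ill-posed problems*, arXiv:1608.05907, 2016.

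[9] Z. Jia, *The low rank approximations and Ritz values in LSQR for linear discrete ill-posed problems*, Inverse Problems, 36 (2020), 045013; arXiv:1811.03454.

[10] Z. Jia, *The Krylov subspaces, low rank approximations and Ritz values of LSQR for linear discrete ill-posed problems: the multiple singular value case*, arXiv:2003.09259, 2020.

[11] R. A. Meyer, C. Musco and C. Musco, *On the unreasonable effectiveness of single vector Krylov methods for low-rank approximation*, Proc. SODA, 2024; arXiv:2305.02535.

[12] C. C. Paige and M. A. Saunders, *LSQR: an algorithm for sparse linear equations and sparse least squares*, ACM Trans. Math. Softw., 8 (1982), pp. 43–71.

[13] B. N. Parlett, *The Symmetric Eigenvalue Problem*, SIAM, Philadelphia, 1998.

[14] Y. Saad, *On the rates of convergence of the Lanczos and the block-Lanczos methods*, SIAM J. Numer. Anal., 17 (1980), pp. 687–706.

[15] A. K. Saibaba, *Randomized subspace iteration: analysis of canonical angles and unitarily invariant norms*, SIAM J. Matrix Anal. Appl., 40 (2019), pp. 23–48.

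[16] A. van der Sluis and H. A. van der Vorst, *The rate of convergence of conjugate gradients*, Numer. Math., 48 (1986), pp. 543–560.
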